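# A SHORT PROOF OF THE STAR-LIKE CRITERION FOR EQUIVALENCE OF COMPOSITIONAL EXPRESSIONS

Claude

*Autonomous unpublished manuscript*

A theorem of Malvestuto (2014) states that all compositional expressions with base scheme $\mathcal H$ and key $X$ are equivalent exactly when $\mathcal H$ is star-like with centre $X$. We give a short proof from the definitions. Sufficiency takes one marginalization and holds over every semifield. Necessity comes from distribution functions supported on two points. It holds, for variables with at least two values, over every semifield with at least four elements, and it fails over the smaller semifields. We also show by example that the companion characterization for canonical expressions is false as published, and we prove it, under the same assumptions, for sequential canonical expressions.

*Keywords:* composition operator, compositional expression, star-like set system, semifield, running intersection property

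*Classification:* 05C65, 60E99, 68T37

## 1. INTRODUCTION

Jiroušek's composition operator $\triangleright$ [1, 2] assembles low-dimensional probability distributions, which need not be consistent, into a joint distribution. The outcome usually depends on the order of the operands and on the parentheses. Jiroušek found a case in which it does not: for distributions $f_1,f_2,f_3$ on sets with $X_2\cap X_3\subseteq X_1$, the four compositions that begin with $f_1$ agree whenever they are defined (see [1, Lemma 4] for the order, and [2]).

Malvestuto [4] extended the operator to functions with values in a semifield and considered arbitrarily parenthesized expressions. His main result [4, Theorem 6.5] is the following criterion.

> All compositional expressions with base scheme $\mathcal H$ and key $X$ are equivalent precisely when every variable shared by two members of $\mathcal H$ belongs to $X$.

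In [4], sufficiency is proved by computing the value of an expression. One isolates the innermost composition involving the key, cancels a denominator, factorizes a sum of products, and works outwards by structural induction. Necessity is reduced to the assertion that a certain equation between marginals is not an identity.

Our proof of sufficiency computes none of the denominators. The value of the whole expression is the product of the input functions times an unknown function of $X$, and the marginal on $X$ determines that function wherever it matters. The ingredients have antecedents in [4]. The product form is Theorem 5.2 there, and a constant is determined by marginalization in the proof of Theorem 10.5 there. The simplification lies in combining the two at the outset, and we derive both directly.

For necessity we use a database whose value records only which set is the first to contain a given variable. This also clarifies the role of the semifield, which the statement in [4] leaves unspecified. If equivalence refers to all semifields at once, the criterion holds as stated. If it refers to one fixed semifield, the criterion holds exactly when that semifield has at least four elements. In both readings, variables must have at least two values.

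Section 2 fixes the definitions, and Section 3 contains the whole proof of the criterion (Theorem 3.2). Section 4, which that proof does not use, gives a counterexample to the results of [4] on the equivalence of canonical expressions and proves them for sequential expressions. Section 5 notes what remains open.

## 2. PRELIMINARIES

We follow the terminology of [4].

### 2.1. Distribution functions

A *semifield* $R$ is a commutative semiring in which $0$ is absorbing and the nonzero elements form a multiplicative group. We write $a/b=ab^{-1}$ and put $0^{-1}=0$.

Every variable has a finite set of at least two values. A *$U$-tuple* assigns values to the variables of a finite set $U$, and $u_S$ is the restriction of a tuple $u$ to $S\subseteq U$. A *distribution function* $f$ on $U$ maps $U$-tuples to $R$. Its *support* is the set of tuples where it is nonzero. Its *marginal* $f^{\downarrow S}$ is obtained by summing out the variables of $U-S$. Products are pointwise, each factor being evaluated at the appropriate restriction.

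### 2.2. The composition operator

Let $f$ and $g$ be distribution functions on $U$ and $W$. Then $f$ is *composable* with $g$ if $f(u)\neq0$ implies $g^{\downarrow U\cap W}(u_{U\cap W})\neq0$. For $U\cap W=\emptyset$ the requirement is $g^{\downarrow\emptyset}\ne0$. For composable $f$ and $g$ one defines

$$f\triangleright g=\frac{f\,g}{g^{\downarrow U\cap W}}. \tag{1}$$

Summing out the variables of $W-U$ turns $g$ into the denominator, so

$$(f\triangleright g)^{\downarrow U}=f. \tag{2}$$

### 2.3. Compositional expressions

A *compositional expression* $\theta$ is a full parenthesization of $X_1\triangleright\dots\triangleright X_n$, where the $X_i$ are distinct nonempty sets of variables. Its *base sequence* is $(X_1,\dots,X_n)$, its *base scheme* is $\mathcal H=\{X_1,\dots,X_n\}$, and its *key* is $X_1$. We put $V(\theta)=\bigcup_i X_i$. The expression $(\dots(X_1\triangleright X_2)\triangleright\dots)\triangleright X_n$ is called *sequential*.

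A *database* $\mathbf d$ over $R$ supplies a distribution function $f_Y$ on each $Y\in\mathcal H$. It is *valid* for $\theta$ if all compositions in $\theta$ are defined when each $Y$ is replaced by $f_Y$. The result is the *value* $E_\theta(\mathbf d)$. Two expressions with the same base scheme are *equivalent over $R$* if their values agree on every database over $R$ that is valid for both.

The system $\mathcal H$ is *star-like with centre* $X\in\mathcal H$ if $Y\cap Z\subseteq X$ for all distinct $Y,Z\in\mathcal H$.

## 3. EQUIVALENCE OF COMPOSITIONAL EXPRESSIONS

We begin with the database used for necessity.

**Lemma 3.1.** Let $|R|\ge4$ and $A\in Y\in\mathcal H$. Let $\theta_1,\theta_2$ have base scheme $\mathcal H$. If $Y$ is the first set containing $A$ in $\theta_1$ but not in $\theta_2$, then $\theta_1$ and $\theta_2$ are not equivalent over $R$.

*Proof.* Since $1$ has at most one additive inverse, there are distinct nonzero $s,t\in R$ with $1+s\ne0$ and $1+t\ne0$. Take two tuples $v,w$ on $\bigcup\mathcal H$ that differ exactly at $A$. Let $g$ and $h$ vanish outside $\{v,w\}$, and put

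$$g(v)=\frac1{1+s},\quad g(w)=\frac s{1+s},\qquad h(v)=\frac1{1+t},\quad h(w)=\frac t{1+t}.$$

Then $g\neq h$. For $k\in\{g,h\}$, the marginal $k^{\downarrow U}$ has support $\{v_U,w_U\}$. Its values there are $k(v)$ and $k(w)$ if $A\in U$, and the single value $1$ if $A\notin U$. Hence, for $k,l\in\{g,h\}$, the function $k^{\downarrow U}$ is composable with $l^{\downarrow W}$, and

$$k^{\downarrow U}\triangleright l^{\downarrow W}=\begin{cases}k^{\downarrow U\cup W}&\text{if }A\in U,\\ l^{\downarrow U\cup W}&\text{if }A\notin U.\end{cases} \tag{3}$$

Indeed, both sides vanish except at the restrictions of $v$ and $w$. At those tuples the denominator $l^{\downarrow U\cap W}$ cancels $l^{\downarrow W}$ in the first case, and cancels $k^{\downarrow U}=1$ in the second.

Put $f_Y=g^{\downarrow Y}$, and $f_W=h^{\downarrow W}$ for all other $W\in\mathcal H$. By (3), this database is valid for every expression with base scheme $\mathcal H$. The value is $g$ if $Y$ is the first set containing $A$, and $h$ otherwise. $\square$

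**Theorem 3.2.** Let $X\in\mathcal H$, and let $R$ be a semifield with at least four elements. All compositional expressions with base scheme $\mathcal H$ and key $X$ are equivalent over $R$ if and only if $\mathcal H$ is star-like with centre $X$. The "if" part holds over every semifield.

*Proof.* (*If*) Let $\theta$ be such an expression, let $\mathbf d$ be valid for it, and put $P=\prod_{Y\in\mathcal H}f_Y$. By (1), each composition $\theta'\triangleright\theta''$ in $\theta$ multiplies its operands and divides by a function of $V(\theta')\cap V(\theta'')$. Every variable of this intersection lies in two members of $\mathcal H$, hence in $X$. So

$$E_\theta(\mathbf d)=c\,P$$

for some function $c$ of $X$ alone. Take marginals on $X$. Since $f_X$ is the leftmost operand, repeated use of (2) gives

$$f_X=c\,P^{\downarrow X}.$$

Where $f_X\neq0$, this forces $c=f_X/P^{\downarrow X}$. Where $f_X=0$, we have $P=0$. In both cases

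$$E_\theta(\mathbf d)=\frac{f_X\,P}{P^{\downarrow X}},$$

and the right-hand side does not depend on $\theta$.

(*Only if*) If $\mathcal H$ is not star-like with centre $X$, then distinct sets $Y,Z\in\mathcal H$ share a variable $A\notin X$. Apply Lemma 3.1 to expressions whose base sequences begin with $X,Y$ and with $X,Z$. $\square$

The criterion for equivalence over all semifields at once follows: sufficiency holds over each of them, and necessity needs only one. The next remark shows that the assumptions used for necessity cannot be dropped.

**Remark 3.3.** The system $\{B,A,AB\}$ is not star-like with centre $B$. Let $\theta$ have this base scheme and key $B$. By (1) and (2), its value on a valid database has the same support as $f_Bf_Af_{AB}$ and has marginal $f_B$. In each of the following cases these data determine the value, so all such $\theta$ are equivalent.

- If $A$ were allowed to have only one value, the marginal would suffice.
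- If $|R|=2$, the support suffices.
- If $R=\{0,1,t\}$, then $t^2=1$, so $t(1+t)=1+t$ and hence $1+t=0$. Thus $R=\mathrm{GF}(3)$. Take $A$ binary. Where $f_B(b)=0$, both entries above $b$ vanish. Elsewhere they form a pair in $\mathrm{GF}(3)$ with nonzero sum, and such a pair is determined by its support and its sum.

## 4. CANONICAL EXPRESSIONS

For an ordering $\alpha$ of $\mathcal H$, let $\partial_\alpha Y$ consist of the variables of $Y$ that occur in earlier sets. The ordering is *perfect* if, for every $Y$ but the first, $\partial_\alpha Y$ is contained in a single earlier set. An expression is *canonical* if its base sequence is perfect.

A *junction tree* is a tree on $\mathcal H$ in which the intersection of any two nodes is contained in every node on the path between them. When the tree is rooted at $X$, we write $pa(Y)$ for the parent of $Y\ne X$. A system having a junction tree is *$X$-centric* if the sets $Y\cap pa(Y)$ are the same, for each $Y\neq X$, in all its $X$-rooted junction trees.

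We use the standard correspondence between these notions (see [3]). A top-down ordering $\alpha$ of a rooted junction tree is perfect, with $\partial_\alpha Y=Y\cap pa(Y)$, because the path from $Y$ to any earlier set passes through $pa(Y)$. Every perfect ordering arises in this way: attach each $Y$ in turn to an earlier set containing $\partial_\alpha Y$. Thus $\mathcal H$ is $X$-centric exactly when all perfect orderings beginning with $X$ give the same map $\partial_\alpha$.

### 4.1. Sequential canonical expressions

**Theorem 4.1.** Let $|R|\ge4$, and let $T$ be an $X$-rooted junction tree of $\mathcal H$. The following are equivalent.

(a) All sequential canonical expressions with base scheme $\mathcal H$ and key $X$ are equivalent over $R$.

(b) $\mathcal H$ is $X$-centric.

(c) No node $Y\ne X$ of $T$ has a child $Z$ with $Y\cap pa(Y)\subsetneq Y\cap Z$.

The equivalence of (b) and (c) is [4, Theorem 7.9]. The edge exchange for (b) $\Rightarrow$ (c) is taken from there. Our proof of the converse avoids the separator lemmas of [4].

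*Proof.* (a) $\Leftrightarrow$ (b). By (1), the sequential expression with base sequence $\alpha$ and key $X$ has value

$$f_X\prod_{Y\ne X}\frac{f_Y}{f_Y^{\downarrow\partial_\alpha Y}}. \tag{4}$$

So (b) implies (a). Since $A\in Y-\partial_\alpha Y$ means that $Y$ is the first set containing $A$, Lemma 3.1 gives the converse.

(b) $\Rightarrow$ (c). Suppose $Y$ and $Z$ violate (c), and let $W=pa(Y)$. Replace the edge $\{W,Y\}$ by $\{W,Z\}$. A path that used the old edge acquires at most the node $Z$, and the intersection of its ends lies in $W\cap Y\subseteq Z$. So the new tree is a junction tree. In it the parent of $Y$ is $Z$, and $Y\cap Z\neq Y\cap W$, contrary to (b).

(c) $\Rightarrow$ (b). Let $\alpha$ be a top-down ordering of $T$, and let $\beta$ be any perfect ordering beginning with $X$. We prove $\partial_\alpha Y=\partial_\beta Y$ by induction along $\alpha$. The case $Y=X$ is trivial, so let $Y\neq X$.

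A variable of $\partial_\alpha Y$ first appears in $\alpha$ in a set preceding $Y$. By induction it first appears in $\beta$ in that same set, so it belongs to $\partial_\beta Y$. As $\beta$ is perfect, $\partial_\beta Y$ is contained in a node other than $Y$, and hence in a neighbour $Z$ of $Y$ in $T$. Therefore

$$Y\cap pa(Y)=\partial_\alpha Y\subseteq\partial_\beta Y\subseteq Y\cap Z.$$

The two ends are equal, trivially if $Z$ is the parent of $Y$ and by (c) if $Z$ is a child. $\square$

### 4.2. Arbitrary parentheses

Theorem 10.5 of [4] asserts formula (4) for all canonical expressions, and Theorem 7.8 of [4] accordingly asserts (a) $\Leftrightarrow$ (b) without the word "sequential". Both assertions fail, even for strictly positive probability distributions.

**Example 4.2.** Let $A,B,C,D$ take values in $\{0,1\}$, and let

$$\theta=BCD\triangleright\Big(ACD\triangleright\big((A\triangleright B)\triangleright(AD\triangleright BD)\big)\Big).$$

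Give the root $BCD$ the children $ACD,B,BD$, and give $ACD$ the children $A,AD$. This is a junction tree satisfying (c), and the base sequence of $\theta$ is a top-down ordering of it. So $\theta$ is canonical and its base scheme is $BCD$-centric.

Let $f_{AD}$ and $f_{BD}$ equal $1/3$ when their two arguments agree and $1/6$ otherwise. Let the other four functions be uniform probability distributions. By (4), the sequential expression with the same base sequence has the constant value $1/16$. Evaluating $\theta$ at $C=D=0$ gives the following table.

| $(A,B)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $k_1=f_{AD}\triangleright f_{BD}$ | $4/18$ | $2/18$ | $2/18$ | $1/18$ |
| $k_1^{\downarrow AB}$ | $5/18$ | $4/18$ | $4/18$ | $5/18$ |
| $k_2=(f_A\triangleright f_B)\triangleright k_1$ | $1/5$ | $1/8$ | $1/8$ | $1/20$ |
| $k_3=f_{ACD}\triangleright k_2$ | $1/13$ | $5/104$ | $5/56$ | $1/28$ |

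Hence the value $f_{BCD}\triangleright k_3$ of $\theta$ at the all-zero tuple is

$$\frac18\cdot\frac{1/13}{1/13+5/56}=\frac7{121}\ne\frac1{16}.$$

The example also refutes the "if" parts of Theorem 7.5 and Corollary 7.6 of [4]. The argument there breaks at the last displayed set identity in the proof of Lemma 10.3. Already for $AB\triangleright BC$, its left side is empty while its right side is $\{B\}$. The erratum [5] concerns a different matter, the number of simple expressions.

## 5. CLOSING NOTE

Over a semifield with at least four elements, equivalent expressions must introduce each variable in the same set (Lemma 3.1). For expressions with a common key, this condition is sufficient when the base scheme is star-like with that centre, and also when both expressions are sequential. Example 4.2 shows that it is not sufficient for canonical expressions in general. We leave open the characterization of the set systems for which all canonical expressions with a given key are equivalent.

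## REFERENCES

[1] R. Jiroušek: Composition of probability measures on finite spaces. In: Proc. 13th Conf. on Uncertainty in Artificial Intelligence (D. Geiger and P. P. Shenoy, eds.), Morgan Kaufmann, San Francisco 1997, pp. 274–281. arXiv:1302.1551.

[2] R. Jiroušek: Foundations of compositional model theory. Internat. J. General Systems *40* (2011), 623–678.

[3] S. L. Lauritzen: Graphical Models. Oxford University Press, Oxford 1996.

[4] F. M. Malvestuto: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *50* (2014), 322–362.

[5] F. M. Malvestuto: Erratum: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *51* (2015), 387–388.
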